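# Feedback equilibria of linear-quadratic mixed Stackelberg-zero-sum games with regime switching on arbitrary horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic game between a leader and two zero-sum followers is studied under feedback information. The state is an $n$-dimensional conditional mean-field diffusion with regime switching and multiplicative noise. The controls act on the drift, with input coefficients that are Lipschitz in time. On their own, the followers may have no saddle point, and their indefinite Riccati equation may blow up. We prove that the leader's equilibrium feedback prevents the blow-up. Suppose that all state weights are nonnegative and that the leader's running state weights are uniformly positive definite. Suppose also that, in every regime, the minimizing follower is strictly more efficient than the maximizing one in the directions which the leader's input does not reach. Then there is a unique time-consistent affine feedback equilibrium on every finite horizon. Apart from the signs of the control weights, no convexity-concavity or smallness condition is needed. For time-independent inputs, the efficiency condition is also necessary if solvability for all data is to survive small changes of the inputs. For a scalar state we obtain an exact criterion and apply it to a green finance problem.

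## 1. Introduction

### 1.1. Motivation

Huang, Li, Xu and Zheng [4] proposed a model of green finance in which two firms compete for a fixed pool of subsidies. The state is the lead of Firm 2 over Firm 1. Firm 1 tries to close this gap, Firm 2 tries to widen it, and the government wants it small. A Markov chain switches the market between bull and bear.

The game is solved in [4] for open-loop controls, and that solution has two limitations. First, the government must commit to a plan which it may later wish to revise. Second, the firms' game must be well posed whatever the government does. Accordingly, Assumption (F3) of [4] requires Firm 1 to be at least as efficient as Firm 2 in every regime. Assumption (F5) requires the control weights to exceed a threshold that grows exponentially with the horizon. An entrenched leading firm is thus excluded, although this is the case in which regulation matters most.

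A small example suggests that the two limitations can be removed together. Let $\dot x=u_2+u_L$. Let Firm 2 maximize $G_Fx(T)^2-\int u_2^2\,dt$, and let the government minimize $G_Lx(T)^2+\varepsilon^{-1}\int u_L^2\,dt$, where $G_F,G_L,\varepsilon>0$. In a feedback equilibrium $u_2=px$ and $u_L=-qx$. In the variable $s=T-t$,

$$
p'=p(p-2q),\qquad q'=q(2p-q),\qquad p(0)=G_F,\quad q(0)=\varepsilon G_L .
$$

Without the government $q=0$, and $p$ blows up at $s=1/G_F$. For every $\varepsilon>0$, however, $(p+q)^3/(pq)$ is constant. Since $4pq\le(p+q)^2$, the solution is bounded. As the firm escalates, the government's stake grows faster than the firm's own, until the government intervenes.

We ask when this mechanism survives with two rivals, a vector state, noise, switching regimes, and a leader who controls only some directions.

### 1.2. Notations and problem formulation

#### 1.2.1. Notations

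Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\mathcal M=\{1,\dots,m\}$ with generator $(\lambda_{ij})$ and natural filtration $(\mathcal F^\alpha_t)$. For a process $h$, put

$$
\widehat h(t)=\mathbb E[h(t)\mid\mathcal F_t^\alpha],\qquad \check h=h-\widehat h .
$$

For a function $H(t,i)$, put $(\Lambda H)(t,i)=\sum_j\lambda_{ij}H(t,j)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. Coefficients in stochastic equations are evaluated at $(t,\alpha_t)$. For a pair of coefficients $H,\bar H$ we write $\widetilde H=H+\bar H$.

#### 1.2.2. Problem formulation

An *initial triple* $(t_0,\xi,i)$ consists of a time $t_0\in[0,T)$, a regime $\alpha_{t_0}=i$, and a square-integrable $\mathbb R^n$-valued variable $\xi$ independent of $(W,\alpha)$. Controls are square-integrable processes, progressively measurable for the filtration generated by $\xi$, $W$ and $\alpha$.

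The leader chooses $u_L$ and Follower $j$ chooses $u_j$. Write $u_F=(u_1^\top,u_2^\top)^\top$ and $B_F=(B_1,B_2)$. The state satisfies

$$
dx=\big[Ax+\bar A\widehat x+B_Lu_L+B_Fu_F+b\big]dt+\big[Cx+\bar C\widehat x+\sigma\big]dW,\qquad x(t_0)=\xi. \tag{1.1}
$$

For $k\in\{F,L\}$, let

$$
J_k=\frac12\mathbb E\Big\{\int_{t_0}^T\big[x^\top Q_kx+\widehat x^\top\bar Q_k\widehat x+u_k^\top R_ku_k\big]dt
+\big[x^\top G_k(\alpha_T)x+\widehat x^\top\bar G_k(\alpha_T)\widehat x\big](T)\Big\}, \tag{1.2}
$$

where all weights are symmetric and

$$
R_F=\begin{pmatrix}R_1&R_{12}\\R_{12}^\top&R_2\end{pmatrix}.
$$

The leader minimizes $J_L$. Follower 1 minimizes $J_F$, and Follower 2 maximizes it.

**Assumption (A1).** All coefficients are bounded measurable functions of $(t,i)$. The *input data* $B_L,R_L,B_F,R_F$ are Lipschitz in $t$. The matrices $R_L$, $R_1$ and $-R_2$ are uniformly positive definite.

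Since $(u_1^\top,-u_2^\top)R_Fu_F=u_1^\top R_1u_1-u_2^\top R_2u_2$, the matrix $R_F$ has a bounded inverse. Define the *efficiency matrices*

$$
S_L=B_LR_L^{-1}B_L^\top\ge0,\qquad S_F=B_FR_F^{-1}B_F^\top .
$$

In general $S_F$ is indefinite.

An *affine rule* is a feedback

$$
u_k=\Theta_k\check x+\widetilde\Theta_k\widehat x+\theta_k, \tag{1.3}
$$

where $\Theta_k,\widetilde\Theta_k,\theta_k$ are bounded measurable functions of $(t,i)$. Rules that agree for almost every $t$ are identified.

**Definition 1.** Affine rules for the three players form an *affine feedback equilibrium* if, from every initial triple, no player gains by switching to any other control while the other two continue to apply their rules.

The same rules are an equilibrium of every subgame, so no commitment is involved.

**Remark 1.1.** In the feedback Stackelberg solution of Başar and Haurie [1], the leader moves first at each instant and the followers may react to her current action. For (1.1)–(1.2), the controls $u_L$ and $u_F$ occur in separate terms of the followers' Hamiltonian. Their reaction therefore does not depend on $u_L$, and the equations for the feedback Stackelberg and feedback Nash solutions coincide. For this reason Definition 1 does not specify an order of moves.

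### 1.3. Literature review and contributions of this paper

The open-loop theory of stochastic linear-quadratic (LQ) Stackelberg games goes back to Yong [13]. The time inconsistency of Stackelberg solutions was observed by Simaan and Cruz [8]. For a zero-sum game without a leader, Sun [9] solved the Riccati equation under uniform convexity-concavity of the cost functional. Wu, Li and Zhang [12] extended this to regime switching. That condition limits the strength of the maximizer relative to the horizon.

Feedback equilibria of nonzero-sum games lead to coupled Riccati equations; see Sun and Yong [10]. Sufficient conditions for global existence were given by Papavassilopoulos and Cruz [7] and by Freiling, Jank and Abou-Kandil [3]. Talebi, Simaan and Qu [11] considered deterministic games in which one player has negative state weights. Cirant and Redaelli [2] treated many-player games under structural or monotonicity conditions.

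The closest work is that of Lü, Ma and Wang [6]. They prove global solvability of the feedback Stackelberg Riccati system with one follower, nonnegative weights and no switching. Their cases are scalar problems, and vector problems in which the follower has a drift input of full rank and does not control the diffusion. They allow some controls in the diffusion, which we do not. In their setting both players minimize nonnegative costs, so there is no maximizer to be contained.

The contributions of this paper are the following.

- **Global existence with an indefinite $S_F$.** Under the sign conditions (A2)–(A3) and the efficiency condition (A4) below, the equilibrium exists on every horizon and is unique among affine rules (Theorems 2.1 and 3.2). The maximizer may be arbitrarily strong in the directions that the leader controls, and these directions may change with the regime. If $B_L$ has rank $n$, neither (A3) nor (A4) has to be assumed.

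- **Sharpness.** For time-independent inputs, (A4) describes exactly the interior of the set of input data for which the game is always solvable. For the scalar state of [4], we determine this set itself (Theorem 3.3).

- **A Lyapunov functional for the coupled system.** It combines traces, the matrix $P_FP_L^{-1}P_F$, and a maximum over directions that measures the followers' feedback where the leader has little at stake. The second ingredient rests on a completion of squares related to the operator Schwarz inequality of Lieb and Ruskai [5]. The third is what closes the estimate under switching and multiplicative noise.

Section 2 states the result on the Riccati system, and Section 3 applies it to the game. Section 4 returns to the green finance problem, and Section 5 concludes. The proofs are in the appendices.

## 2. Unique solvability of coupled Riccati equations with regime switching

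For $k\in\{F,L\}$ and $i\in\mathcal M$, consider

$$
\left\{
\begin{aligned}
&\dot P_k+P_k\mathcal A+\mathcal A^\top P_k+P_kS_kP_k+C^\top P_kC+Q_k+\Lambda P_k=0,\\
&\mathcal A=A-S_FP_F-S_LP_L,\qquad P_k(T,i)=G_k(i).
\end{aligned}\right. \tag{2.1}
$$

A solution is a family of absolutely continuous symmetric matrix functions on $[0,T]$ that satisfies (2.1) almost everywhere.

**Assumption (A2).** For some $\delta>0$, we have $Q_L,\widetilde Q_L\ge\delta I$ and $G_L,\widetilde G_L\ge0$.

**Assumption (A3).** $Q_F,\widetilde Q_F,G_F,\widetilde G_F\ge0$.

**Assumption (A4).** For all $(t,i)\in[0,T]\times\mathcal M$ and all $z\ne0$,

$$
B_L(t,i)^\top z=0\quad\Longrightarrow\quad z^\top S_F(t,i)z>0 .
$$

To interpret (A4), let $R_{12}=0$. Then

$$
z^\top S_Fz=|R_1^{-1/2}B_1^\top z|^2-|(-R_2)^{-1/2}B_2^\top z|^2 .
$$

So (A4) says that if the leader cannot move the quantity $z^\top x$ directly, then Follower 1 can move it more cheaply than Follower 2. In particular, the inputs together must span $\mathbb R^n$. The condition does not involve $R_L$, the state weights or the generator.

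**Theorem 2.1.** *Let (A1) hold, and let $Q_L\ge\delta I$ for some $\delta>0$ and $G_L\ge0$. Then (2.1) has a unique solution on $[0,T]$ in each of the following cases.*

*(a) $Q_F,G_F\ge0$, and (A4) holds.*

*(b) $\operatorname{rank}B_L(t,i)=n$ for all $(t,i)$.*

*(c) $n=1$, $Q_F,G_F\ge0$, and in each regime $i$ either $B_L(t,i)\ne0$ for all $t$, or $S_F(t,i)\ge0$ for all $t$.*

*Moreover $P_L\ge0$, and in cases (a) and (c) also $P_F\ge0$.*

*Proof:* See Appendix A. $\square$

**Remark 2.1.** The substance of the theorem is case (a) with an indefinite $S_F$. If $S_F\ge0$, a single trace inequality, (A.7) below, is enough. If $B_L$ has rank $n$, an estimate for $P_FP_L^{-1}P_F$ is enough. In general, the leader's feedback dissipates this matrix only in the directions she controls. The drift, the noise and the switching then feed the remaining directions back into those. Lemma A.3 controls this return flow.

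## 3. LQ mixed Stackelberg-zero-sum game under feedback information

### 3.1. Characterization of the equilibrium

As in mean-field LQ control [14], the conditional mean has its own Riccati system:

$$
\left\{
\begin{aligned}
&\dot{\widetilde P}_k+\widetilde P_k\widetilde{\mathcal A}+\widetilde{\mathcal A}^\top\widetilde P_k+\widetilde P_kS_k\widetilde P_k+\widetilde C^\top P_k\widetilde C+\widetilde Q_k+\Lambda\widetilde P_k=0,\\
&\widetilde{\mathcal A}=\widetilde A-S_F\widetilde P_F-S_L\widetilde P_L,\qquad\widetilde P_k(T,i)=\widetilde G_k(i).
\end{aligned}\right. \tag{3.1}
$$

Let $k'$ denote the element of $\{F,L\}$ other than $k$. Once (2.1) and (3.1) are solved, the linear system

$$
\dot\phi_k+\widetilde{\mathcal A}^\top\phi_k+\widetilde P_k(b-S_{k'}\phi_{k'})+\widetilde C^\top P_k\sigma+\Lambda\phi_k=0,\qquad\phi_k(T,i)=0, \tag{3.2}
$$

has a unique solution. The next theorem is a verification result of the type proved in [10].

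**Theorem 3.1.** *Under (A1), an affine feedback equilibrium exists if and only if (2.1) and (3.1) have solutions on $[0,T]$. It is then unique and is given by*

$$
u_k^*=-R_k^{-1}B_k^\top\big[P_k(x-\widehat x)+\widetilde P_k\widehat x+\phi_k\big],\qquad k\in\{F,L\}. \tag{3.3}
$$

*Proof:* See Appendix B. $\square$

### 3.2. Existence on every horizon, and sharpness

**Theorem 3.2.** *Let (A1) and (A2) hold. Suppose that one of the following holds.*

*(a) Assumptions (A3) and (A4) hold.*

*(b) $\operatorname{rank}B_L(t,i)=n$ for all $(t,i)$.*

*(c) $n=1$, (A3) holds, and in each regime either $B_L\neq0$ for all $t$, or $S_F\ge0$ for all $t$.*

*Then, whatever the horizon and the generator, the game has a unique affine feedback equilibrium, given by (3.3).*

*Proof:* See Appendix C. $\square$

Now fix input data that satisfy (A1) and do not depend on $t$. Call them *universal* if an affine feedback equilibrium exists for every horizon, every generator, and all remaining coefficients satisfying (A1)–(A3). Call them *robustly universal* if all time-independent input data in some neighborhood of them are universal.

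**Theorem 3.3.**

*(i) If $B_L(i)^\top z=0$ and $z^\top S_F(i)z<0$ for some $i$ and $z$, then the input data are not universal.*

*(ii) The input data are robustly universal if and only if (A4) holds.*

*(iii) If (A3) is deleted from the definition, they are robustly universal if and only if $\operatorname{rank}B_L(i)=n$ for every $i$.*

*(iv) For $n=1$, they are universal if and only if every regime has $B_L(i)\ne0$ or $S_F(i)\ge0$. If regime $i$ has neither, then for any horizon, generator and other coefficients satisfying (A1)–(A3), there is no affine feedback equilibrium once $G_F(i)$ is large enough.*

*Proof:* See Appendix C. $\square$

## 4. Green finance problem

Consider the model of [4], with coefficients that depend only on the regime:

$$
dx=\big[a_0x+\bar a_0\widehat x+b_{f,1}u_1+b_{f,2}u_2+b_lu_L\big]dt+c_0x\,dW,
$$

$$
J_F=\frac12\mathbb E\int_0^T\big[q_fx^2+r_{f,1}u_1^2-r_{f,2}u_2^2\big]dt,\qquad
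J_L=\frac12\mathbb E\int_0^T\big[q_lx^2+\bar q_l\widehat x^2+r_lu_L^2\big]dt .
$$

Here $q_f,r_{f,1},r_{f,2},\bar q_l,r_l>0$. We have added a weight $q_l\ge0$ on the realized gap; in [4], $q_l=0$. The firms' efficiency is

$$
S_F=\frac{b_{f,1}^2}{r_{f,1}}-\frac{b_{f,2}^2}{r_{f,2}},
$$

and their Riccati equation in the absence of the government is

$$
\dot p+(2a_0+c_0^2)p+q_f-S_Fp^2+\Lambda p=0,\qquad p(T,i)=0. \tag{4.1}
$$

**Corollary 4.1.** *Suppose that every regime has $b_l\ne0$ or $S_F\ge0$.*

*(i) If $q_l>0$ in every regime, there is a unique affine feedback equilibrium for every $T$ and every $q_f$.*

*(ii) If $q_l\equiv0$, an affine feedback equilibrium exists if and only if (4.1) has a solution on $[0,T]$. This holds for all $T$ and $q_f$ when $S_F\ge0$ in every regime. It fails for large $q_f(i)$ when $S_F(i)<0$.*

*(iii) If $b_{f,2}(i)\ne0$ in the initial regime $i$ and $q_f(i)$ is large enough, then the firms have no open-loop saddle point for any open-loop control of the government.*

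*Proof:* See Appendix D. $\square$

Parts (i) and (iii) show that the feedback equilibrium exists where the open-loop Stackelberg equilibrium does not. In (i), the government's instrument may be arbitrarily expensive and $q_l$ may be arbitrarily small. Part (ii) shows that $q_l$ cannot be dropped. A government that cares only about the conditional mean of the gap does not react to its fluctuations, and the firms can escalate on those.

## 5. Conclusion and outlook

Under (A1)–(A4), a leader who reoptimizes continuously keeps a zero-sum rivalry solvable on every finite horizon. For time-independent inputs, (A4) is exactly the condition for this to hold robustly.

Several questions are not settled here. For $n\ge2$, we do not decide universality in the borderline case, where $S_F$ is nonnegative but singular on $\ker B_L^\top$. Uniqueness is proved only among affine rules. Controls in the diffusion are not covered; the open-loop results of [4] allow them, although its feedback formula for the leader does not. Finally, our bound grows with $T$, so it does not give a stationary equilibrium on the infinite horizon.

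## Appendix A

This appendix proves Theorem 2.1. We first put (2.1) in a convenient form.

Let $s=T-t$, and let a prime denote $d/ds$. Write

$$
P=P_F,\quad\Pi=P_L,\quad S=S_F,\quad B=B_LR_L^{-1/2},\quad L=S_L=BB^\top .
$$

The regime is shown as a subscript, and the subscript $i$ is often omitted. Replace $A_i$ by $A_i+\frac12\lambda_{ii}I$. Put $C_{ii}=C_i$, and $C_{ij}=\sqrt{\lambda_{ij}}\,I$ for $j\ne i$. Then (2.1) becomes

$$
\left\{
\begin{aligned}
P'&=P\mathcal A+\mathcal A^\top P+PSP+\mathcal Q_F,&\qquad\mathcal Q_F&=Q_F+\sum_jC_{ij}^\top P_jC_{ij},\\
\Pi'&=\Pi\mathcal A+\mathcal A^\top\Pi+\Pi L\Pi+\mathcal Q_L,&\mathcal Q_L&=Q_L+\sum_jC_{ij}^\top\Pi_jC_{ij},
\end{aligned}\right. \tag{A.1}
$$

with $\mathcal A=A-SP-L\Pi$. We shall also use the first equation in the form

$$
P'=P\mathcal A-\Pi LP+\mathcal R,\qquad\mathcal R=A^\top P+\mathcal Q_F. \tag{A.2}
$$

Below, the $C_{ij}$ may be any bounded measurable matrices. The matrix $B$ is Lipschitz.

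The right side of (A.1) is polynomial in the unknowns, with bounded measurable coefficients. Hence there is a unique maximal solution, and it is locally Lipschitz. If it does not extend to $[0,T]$, it is unbounded on some $[0,s^*)$ with $0<s^*\le T$. We fix $s_0\in(0,s^*)$ and bound the solution on $[s_0,s^*)$. The letter $c$ denotes constants that do not depend on $s$.

Both equations in (A.1) have the form

$$
X_i'=X_iH_i+H_i^\top X_i+\sum_jC_{ij}^\top X_jC_{ij}+Q_i
$$

with locally bounded $H_i$. Indeed, take $H=A-L\Pi-\frac12SP$ for $P$, and $H=A-SP-\frac12L\Pi$ for $\Pi$. By variation of constants and Picard iteration, $X\ge0$ whenever $Q\ge0$ and $X(0)\ge0$. If also $Q\ge\delta I$, then $X(s)>0$ for $s>0$. Thus $\Pi>0$ on $(0,s^*)$, and $P\ge0$ in cases (a) and (c).

Define

$$
V=P\Pi^{-1}P,\qquad\nu=\operatorname{tr}(B^\top VB).
$$

Differentiate $V$, using (A.2) for the first factor $P$ and its transpose for the second. All terms containing $\mathcal A$ cancel, and

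$$
V'=-\Pi LV-VL\Pi-PLP+\mathcal R\Pi^{-1}P+P\Pi^{-1}\mathcal R^\top-P\Pi^{-1}\mathcal Q_L\Pi^{-1}P. \tag{A.3}
$$

The indefinite matrix $S$ does not appear in (A.3).

**Lemma A.1.** *Suppose that functions $h_j(s)\ge0$ satisfy*

$$
|P_jx|^2\le h_j^2\big(|x|^2+x^\top\Pi_jx\big)\qquad\text{for all }x\in\mathbb R^n,\ j\in\mathcal M. \tag{A.4}
$$

*Then, almost everywhere,*

$$
\nu_i'\le-|B_i^\top P_iB_i|^2+c\Big(1+\nu_i+\sum_jh_j^2\Big). \tag{A.5}
$$

*Proof.* Put $Y=\Pi^{-1}PB$. Then $VB=PY$ and $\nu=\operatorname{tr}(Y^\top\Pi Y)$. Define $w\ge0$ by

$$
w^2=\operatorname{tr}(Y^\top\mathcal Q_LY)\ge\delta|Y|^2+\sum_j\operatorname{tr}\big[(C_{ij}Y)^\top\Pi_jC_{ij}Y\big].
$$

By (A.3),

$$
\begin{aligned}
\nu'={}&-2\operatorname{tr}\big[(B^\top\Pi B)(B^\top VB)\big]-|B^\top PB|^2-w^2\\
&+2\operatorname{tr}\big[(AB+B')^\top PY\big]+2\operatorname{tr}(B^\top Q_FY)+2\sum_j\operatorname{tr}\big[(C_{ij}B)^\top P_jC_{ij}Y\big].
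\end{aligned}
$$

The first term is nonpositive. Applying (A.4) column by column gives

$$
|PY|\le ch_i(w+\sqrt\nu),\qquad|P_jC_{ij}Y|\le ch_jw .
$$

Also $|Y|\le cw$. The second line of the formula for $\nu'$ is therefore at most

$$
c\Big(1+\sum_jh_j\Big)w+ch_i\sqrt\nu\le w^2+c\Big(1+\nu+\sum_jh_j^2\Big).
$$

This proves (A.5). $\square$

*Proof of Theorem 2.1(b).* By continuity and compactness, $L\ge c^{-1}I$. Hence $\operatorname{tr}V_j\le c\nu_j$. Since $|P_jx|\le|P_j\Pi_j^{-1/2}|\,|\Pi_j^{1/2}x|$, condition (A.4) holds with $h_j^2=\operatorname{tr}V_j$. Lemma A.1 and Gronwall's inequality show that all $V_j$ are bounded. Thus $|P_j|^2\le c\operatorname{tr}\Pi_j$. It follows that

$$
\operatorname{tr}\Pi_i'\le c\Big(1+\sum_j\operatorname{tr}\Pi_j\Big)+c|P_i||\Pi_i|-c^{-1}|\Pi_i|^2\le c\Big(1+\sum_j\operatorname{tr}\Pi_j\Big).
$$

So $\Pi$ is bounded, and then so is $P$. $\square$

*Proof of Theorem 2.1(c).* Put $\eta=P/\Pi$. By (A.3),

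$$
\begin{aligned}
V_i'&\le2AV_i+(2Q_F\eta-Q_L\eta^2)+\sum_jC_{ij}^2(2P_j\eta-\Pi_j\eta^2)\\
&\le2AV_i+Q_F^2/\delta+\sum_jC_{ij}^2V_j .
\end{aligned}
$$

Hence all $V_j$ are bounded, and $P_j^2\le c\Pi_j$. The quadratic part of $\Pi'$ is $-2SP\Pi-L\Pi^2$. It is nonpositive in a regime with $S\ge0$. In a regime with $L\ge c^{-1}$, it is at most $S^2P^2/L\le c\Pi$. Gronwall's inequality now bounds $\Pi$, and hence $P$. $\square$

For case (a), we first normalize the system. There is $\kappa>0$ such that $S+\kappa L$ is uniformly positive definite. Otherwise there would be a regime, times $t_\ell$ and unit vectors $z_\ell$ with $z_\ell^\top(S+\ell L)z_\ell\le1/\ell$ along a sequence $\ell\to\infty$. A limit point would contradict (A4).

Replace $(P,Q_F,S)$ by $(\kappa P,\kappa Q_F,S/\kappa)$. This preserves (A.1) and makes $S+L$ uniformly positive definite. The matrix $K_i=(S_i+L_i)^{1/2}$ and its inverse are then Lipschitz. Now make the replacements

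$$
\begin{gathered}
P\to KPK,\qquad\Pi\to K\Pi K,\qquad Q_k\to KQ_kK,\qquad S\to K^{-1}SK^{-1},\\
B\to K^{-1}B,\qquad A\to K^{-1}AK+K^{-1}K',\qquad C_{ij}\to K_j^{-1}C_{ij}K_i .
\end{gathered}
$$

They preserve (A.1), the boundedness of the coefficients, the Lipschitz property of $B$, and the signs of the weights, with a new $\delta>0$. We may therefore assume that

$$
S=I-L,\qquad P\ge0,\qquad\Pi>0. \tag{A.6}
$$

Define

$$
\mathcal E=1+\sum_i\big[\operatorname{tr}(P_i+\Pi_i+L_iP_i)+\nu_i\big],\qquad
\mathcal D=\Big(1+\sum_i\big[|P_i|^2+|\Pi_iB_i|^2\big]\Big)^{1/2}.
$$

All summands of $\mathcal E$ are nonnegative, so $|P_i|+|\Pi_i|\le\mathcal E$.

**Lemma A.2.** *Under (A.6), if the $h_j$ satisfy (A.4), there is a constant $c_1>0$ such that, almost everywhere,*

$$
\mathcal E'\le-\mathcal D^2+c_1\mathcal E+c_1\sum_jh_j^2 .
$$

*Proof.* The constant and linear terms of (A.1) have norm at most $c\mathcal E$. By (A.6), the quadratic parts of $P'$ and $\Pi'$ are, respectively,

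$$
-P^2+PLP-PL\Pi-\Pi LP\qquad\text{and}\qquad-\Pi L\Pi-\Pi P-P\Pi+\Pi LP+PL\Pi .
$$

Since $\operatorname{tr}(P\Pi)\ge0$, adding them and taking the trace gives

$$
\operatorname{tr}(P+\Pi)'\le-|P|^2-|\Pi B|^2+|PB|^2+c\mathcal E. \tag{A.7}
$$

Next, $L'$ is bounded and $\operatorname{tr}[(B^\top PB)(B^\top\Pi B)]\ge0$. Hence

$$
\operatorname{tr}(LP)'\le-|PB|^2+|B^\top PB|^2+c\mathcal E. \tag{A.8}
$$

Add (A.7), (A.8) and (A.5). The terms $|PB|^2$ and $|B^\top PB|^2$ cancel. Summing over $i$ proves the lemma. $\square$

It remains to find functions $h_j$ that satisfy (A.4) and dissipate at the rate $h_j^2$. For $x\ne0$, put

$$
g_i(s,x)=\frac{2|P_ix|}{|x|}-\frac{x^\top P_ix}{|x|^2},\qquad
\omega_i(s,x)=1+\frac{x^\top\Pi_ix}{|x|^2},
$$

and define

$$
h_i(s)=\max_{x\ne0}\ g_i(s,x)\,\omega_i(s,x)^{-1/4}. \tag{A.9}
$$

Both $g_i$ and $\omega_i$ are homogeneous of degree zero in $x$. For a unit vector $x$,

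$$
|P_ix|\le g_i\le h_i\,\omega_i^{1/4}\le h_i\,\omega_i^{1/2}.
$$

So (A.4) holds.

**Lemma A.3.** *Under (A.6), the functions (A.9) are locally Lipschitz and, almost everywhere,*

$$
h_i'\le-\tfrac18h_i^2+c\,\mathcal D^{3/2}\mathcal E^{1/4}.
$$

*Proof.* On the unit sphere, $g\omega^{-1/4}$ is locally Lipschitz in $s$, uniformly in $x$. Hence $h=h_i$ is locally Lipschitz. Fix $s$ at which $h$ is differentiable and (A.1) holds. If $h(s)=0$, then $h'(s)=0$ and there is nothing to prove. Otherwise, let $x$ be a unit maximizer, and put

$$
y=Px\neq0,\qquad\zeta=\Pi x,\qquad\rho=x^\top y,\qquad\beta=|B^\top y|+|B^\top\zeta| .
$$

Then $0\le\rho\le|y|$ and $g=2|y|-\rho$.

**Step 1.** Move $x$ along the line through it with velocity $x'=-\mathcal A(s)x$. Along this line, $g\omega^{-1/4}$ is at most $h$, with equality at time $s$. Both functions are differentiable at $s$, so their derivatives agree there. In what follows, primes denote total derivatives along this line at time $s$.

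By (A.6), (A.2) and (A.1),

$$
x'=y+e,\qquad e=-Ax+L(\zeta-y),
$$

$$
y'=\mathcal Rx-\Pi Ly,\qquad(x^\top\Pi x)'=\zeta^\top L\zeta+x^\top\mathcal Q_Lx\ge0 .
$$

In particular,

$$
|y|\le\mathcal D,\qquad|e|\le c(1+\beta),\qquad|y'|\le c\mathcal D(1+\beta). \tag{A.10}
$$

**Step 2.** Direct differentiation at $|x|=1$ gives

$$
g'=\Big(\frac{2y}{|y|}-x\Big)^\top y'-y^\top x'-2(|y|-\rho)\,x^\top x' .
$$

Here $y^\top x'=|y|^2+y^\top e$ and $x^\top x'=\rho+x^\top e$. Since $(|y|-\rho)\rho\ge0$,

$$
g'\le-|y|^2+3|y||e|+3|y'| .
$$

Similarly,

$$
\omega'=(x^\top\Pi x)'-2(\omega-1)x^\top x'\ge-2\omega(\rho+|e|).
$$

We have $g\rho=(2|y|-\rho)\rho\le|y|^2$ and $g\le2|y|$. Therefore

$$
h'=\omega^{-1/4}\Big(g'-\frac{g\omega'}{4\omega}\Big)
\le\omega^{-1/4}\Big(-\frac12|y|^2+4|y||e|+3|y'|\Big).
$$

Since $\omega\ge1$, we also have $h^2=g^2\omega^{-1/2}\le4|y|^2\omega^{-1/4}$. Together with (A.10), this yields

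$$
h'\le-\tfrac18h^2+c\mathcal D\big(1+\omega^{-1/4}\beta\big). \tag{A.11}
$$

**Step 3.** We bound $\beta$ in two ways. First, $\beta\le c\mathcal D$. Second, by the Cauchy–Schwarz inequality,

$$
|B^\top y|^2\le\nu\,x^\top\Pi x,\qquad|B^\top\zeta|^2\le\operatorname{tr}(B^\top\Pi B)\,x^\top\Pi x ,
$$

so that $\beta\le c(\mathcal E\omega)^{1/2}$. The geometric mean of the two bounds is

$$
\beta\le c\,\mathcal D^{1/2}\mathcal E^{1/4}\omega^{1/4}.
$$

Insert this in (A.11) and use $\mathcal D,\mathcal E\ge1$. $\square$

*Proof of Theorem 2.1(a).* Let

$$
\mathcal W=\mathcal E+8c_1\sum_ih_i .
$$

By Lemmas A.2 and A.3, the terms $h_i^2$ cancel in $\mathcal W'$. Young's inequality with exponents $4/3$ and $4$ then gives

$$
\mathcal W'\le-\mathcal D^2+c_1\mathcal E+c\,\mathcal D^{3/2}\mathcal E^{1/4}\le c\,\mathcal E\le c\,\mathcal W .
$$

Since $\mathcal W(s_0)<\infty$, Gronwall's inequality bounds $\mathcal W$ on $[s_0,s^*)$. Thus $P$ and $\Pi$ are bounded there, which contradicts the choice of $s^*$. $\square$

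## Appendix B

*Proof of Theorem 3.1.* Fix arbitrary affine rules (1.3). In this proof, put

$$
\mathcal A=A+\sum_kB_k\Theta_k,\qquad
\widetilde{\mathcal A}=\widetilde A+\sum_kB_k\widetilde\Theta_k,\qquad
f=b+\sum_kB_k\theta_k .
$$

Define $P_k,\widetilde P_k,\phi_k,\psi_k$ by the linear equations

$$
\left\{
\begin{aligned}
&\dot P_k+P_k\mathcal A+\mathcal A^\top P_k+C^\top P_kC+Q_k+\Theta_k^\top R_k\Theta_k+\Lambda P_k=0,\\
&\dot{\widetilde P}_k+\widetilde P_k\widetilde{\mathcal A}+\widetilde{\mathcal A}^\top\widetilde P_k+\widetilde C^\top P_k\widetilde C+\widetilde Q_k+\widetilde\Theta_k^\top R_k\widetilde\Theta_k+\Lambda\widetilde P_k=0,\\
&\dot\phi_k+\widetilde{\mathcal A}^\top\phi_k+\widetilde P_kf+\widetilde C^\top P_k\sigma+\widetilde\Theta_k^\top R_k\theta_k+\Lambda\phi_k=0,\\
&\dot\psi_k+\phi_k^\top f+\tfrac12\sigma^\top P_k\sigma+\tfrac12\theta_k^\top R_k\theta_k+\Lambda\psi_k=0,
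\end{aligned}\right. \tag{B.1}
$$

with terminal values $G_k,\widetilde G_k,0,0$.

**Step 1: a cost identity.** Any controls can be written as

$$
u_k=\Theta_k\check x+\widetilde\Theta_k\widehat x+\theta_k+v_k
$$

with square-integrable $v_k$. Since $\alpha$ is independent of $(\xi,W)$, conditioning (1.1) on the chain gives

$$
\begin{aligned}
d\widehat x&=\Big(\widetilde{\mathcal A}\widehat x+f+\sum_kB_k\widehat v_k\Big)dt,\\
d\check x&=\Big(\mathcal A\check x+\sum_kB_k\check v_k\Big)dt+\big(C\check x+\widetilde C\widehat x+\sigma\big)dW .
\end{aligned}
$$

Conversely, these linear equations have a unique square-integrable solution for every square-integrable $v$. So every $v$ arises from some controls.

Apply Itô's formula to

$$
\tfrac12\check x^\top P_k\check x+\tfrac12\widehat x^\top\widetilde P_k\widehat x+\phi_k^\top\widehat x+\psi_k .
$$

Products of a conditionally centered factor and an $\mathcal F^\alpha_t$-measurable factor have mean zero. Using (B.1), we find that, when $v_{k'}=0$,

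$$
J_k(v)-J_k(0)=\mathbb E\int_{t_0}^T\Big[\tfrac12v_k^\top R_kv_k+v_k^\top\gamma_k\Big]dt, \tag{B.2}
$$

where, along the state driven by $v$,

$$
\gamma_k=(R_k\Theta_k+B_k^\top P_k)\check x+(R_k\widetilde\Theta_k+B_k^\top\widetilde P_k)\widehat x+(R_k\theta_k+B_k^\top\phi_k). \tag{B.3}
$$

**Step 2: sufficiency.** Suppose that (2.1) and (3.1) are solvable, and choose the rules (3.3). The solutions of (2.1), (3.1) and (3.2) then satisfy the first three equations of (B.1). Hence $\gamma_k=0$.

By (B.2), a deviation of the leader changes $J_L$ by $\frac12\mathbb E\int v_L^\top R_Lv_L\,dt\ge0$. A deviation of Follower $j$ changes $J_F$ by $\frac12\mathbb E\int v_j^\top R_jv_j\,dt$. This is nonnegative for $j=1$ and nonpositive for $j=2$. So (3.3) is an equilibrium.

**Step 3: necessity and uniqueness.** Suppose that the rules form an equilibrium. Take $t_0=0$ and replace one player's deviation $v$ by $\varepsilon v$. The right side of (B.2) is a polynomial in $\varepsilon$ that has constant sign and vanishes at $\varepsilon=0$. Its linear coefficient is therefore zero. Since $v$ and the player are arbitrary, $\gamma_F=0$ and $\gamma_L=0$ almost everywhere along every equilibrium trajectory.

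Start in regime $i$, and let $\xi$ have a positive definite covariance. Condition on the event that $\alpha$ stays at $i$ on $[0,T]$, which has positive probability. On this event, $\widehat x(t)$ is an invertible affine function of $\mathbb E\xi$. The conditional covariance $\Sigma$ of $\check x$ satisfies $\dot\Sigma\ge\mathcal A\Sigma+\Sigma\mathcal A^\top$, so it remains positive definite.

The conditional mean of $\gamma_k$ and its centered part both vanish. Use $n+1$ affinely independent values of $\mathbb E\xi$. It follows that all three coefficients in (B.3) vanish for almost every $t$, in every regime $i$. Thus the rules have the form (3.3), and (B.1) reduces to (2.1), (3.1) and (3.2). These ordinary differential equations have at most one solution, so the equilibrium is unique. $\square$

## Appendix C

*Proof of Theorem 3.2.* Theorem 2.1 solves (2.1). The system (3.1) is again of the form (2.1), with the same input data and with $(A,C,Q_k,G_k)$ replaced by

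$$
\big(\widetilde A,\ 0,\ \widetilde Q_k+\widetilde C^\top P_k\widetilde C,\ \widetilde G_k\big).
$$

Since $P_L\ge0$, the new running weight of the leader is at least $\delta I$. In cases (a) and (c) we have $P_F\ge0$, so the new weights of the followers are nonnegative. Hence Theorem 2.1 also solves (3.1). Now apply Theorem 3.1. $\square$

*Proof of Theorem 3.3.* (i) Suppose that $B_L(i)^\top z=0$ and $\mu=z^\top S_F(i)z\ne0$. Take the zero generator, $A=C=0$, and any weights for the leader satisfying (A2). Let all state weights of the followers vanish, except for

$$
G_F(i)=p_0zz^\top,\qquad p_0=-\frac2{\mu T}.
$$

Suppose that (2.1) has a solution. In regime $i$,

$$
\dot P_F=P_FS_FP_F+P_FS_LP_L+P_LS_LP_F .
$$

Since $S_Lz=0$, this equation is solved, whatever $P_L$ is, by

$$
P_F(t)=\frac{p_0}{1+p_0\mu(T-t)}\,zz^\top .
$$

By uniqueness, $P_F$ blows up at $t=T/2$, a contradiction. So there is no equilibrium, by Theorem 3.1. If $\mu<0$, then $p_0>0$ and (A3) holds. This proves (i).

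(ii) As shown in Appendix A, (A4) implies $S_F+\kappa S_L>0$ for some $\kappa$, and the converse is clear. This is an open condition. By Theorem 3.2(a), (A4) therefore implies robust universality.

Conversely, suppose that $z\ne0$, $B_L(i)^\top z=0$ and $z^\top S_F(i)z\le0$. Replace $B_2(i)$ by $B_2(i)+z\eta^\top$. Then $z^\top S_F(i)z$ becomes a quadratic function of $\eta$. It is strictly concave, because the lower right block of $R_F^{-1}$ is

$$
\big(R_2-R_{12}^\top R_1^{-1}R_{12}\big)^{-1}<0 .
$$

Hence it is negative for some arbitrarily small $\eta$. By (i), the perturbed data are not universal.

(iii) Having rank $n$ is an open condition, and it is sufficient by Theorem 3.2(b). If it fails in regime $i$, choose $z\ne0$ with $B_L(i)^\top z=0$. After an arbitrarily small perturbation as in (ii), we have $z^\top S_F(i)z\ne0$. The construction in (i) then applies, since $p_0$ may now have either sign.

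(iv) Sufficiency is Theorem 3.2(c). Suppose that $B_L(i)=0$ and $S_F(i)=-\mu<0$. Any solution of (2.1) has $P_F\ge0$ in all regimes, as shown in Appendix A. So $p(s)=P_F(T-s,i)$ satisfies

$$
p'\ge-cp+\mu p^2,\qquad p(0)=G_F(i),
$$

where $c$ does not depend on $G_F(i)$. If $G_F(i)>2c/\mu$, then $p'\ge\mu p^2/2$. Thus $p$ blows up no later than $s=2/(\mu G_F(i))$, which is less than $T$ for large $G_F(i)$. Apply Theorem 3.1. $\square$

## Appendix D

*Proof of Corollary 4.1.* Part (i) is Theorem 3.2(c).

(ii) If $q_l\equiv0$, the equation for $P_L$ in (2.1) has only the zero solution. So (2.1) reduces to (4.1), whose solution is nonnegative. Whenever (4.1) is solvable, Theorem 2.1(c) solves (3.1), because the leader's running weight there is $\bar q_l>0$. The equivalence now follows from Theorem 3.1.

If $S_F\ge0$ in every regime, the quadratic term in (4.1) is dissipative, and Gronwall's inequality bounds $p$. If $S_F(i)=-\mu<0$ and $q_f(i)$ is large, then in reversed time

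$$
p_i'\ge q_f(i)-cp_i+\mu p_i^2\ge\tfrac12\big(q_f(i)+\mu p_i^2\big).
$$

So $p_i$ blows up no later than $s=\pi/\sqrt{\mu q_f(i)}$.

(iii) Let $x^\circ$ be the state that starts from $0$ with $u_2\equiv1$ and $u_1=u_L=0$. For any open-loop controls, $J_F(u_L,u_1,u_2+\varepsilon)$ is a quadratic polynomial in $\varepsilon$ with leading coefficient

$$
\frac12\mathbb E\int_0^T\big[q_f(x^\circ)^2-r_{f,2}\big]dt .
$$

On the event that the chain never leaves $i$, we have $\widehat{x^\circ}(t)\ne0$ for $t>0$. Hence this coefficient is positive when $q_f(i)$ is large. Firm 2 then has an unbounded payoff against every pair $(u_L,u_1)$, so no saddle point exists. $\square$

## References

[1] T. Başar and A. Haurie, *Feedback equilibria in differential games with structural and modal uncertainties*, in Advances in Large Scale Systems, Vol. 1, JAI Press, 1984.

[2] M. Cirant and D. F. Redaelli, *Some remarks on linear-quadratic closed-loop games with many players*, arXiv:2401.06534, 2024.

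[3] G. Freiling, G. Jank and H. Abou-Kandil, *On global existence of solutions to coupled matrix Riccati equations in closed-loop Nash games*, IEEE Trans. Automat. Control, 41 (1996), pp. 264–269.

[4] P. Huang, N. Li, Z. Q. Xu and H. Zheng, *Linear-quadratic mixed Stackelberg-zero-sum game for mean-field regime switching system*, arXiv:2603.27208, 2026.

[5] E. H. Lieb and M. B. Ruskai, *Some operator inequalities of the Schwarz type*, Adv. Math., 12 (1974), pp. 269–273.

[6] Q. Lü, B. Ma and H. Wang, *Stackelberg stochastic linear-quadratic differential games: A closed-loop equilibrium approach*, arXiv:2604.22317, 2026.

[7] G. P. Papavassilopoulos and J. B. Cruz, Jr., *On the existence of solutions to coupled matrix Riccati differential equations in linear quadratic Nash games*, IEEE Trans. Automat. Control, 24 (1979), pp. 127–129.

[8] M. Simaan and J. B. Cruz, Jr., *Additional aspects of the Stackelberg strategy in nonzero-sum games*, J. Optim. Theory Appl., 11 (1973), pp. 613–626.

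[9] J. Sun, *Two-person zero-sum stochastic linear-quadratic differential games*, SIAM J. Control Optim., 59 (2021), pp. 1804–1829.

[10] J. Sun and J. Yong, *Linear-quadratic stochastic two-person nonzero-sum differential games: Open-loop and closed-loop Nash equilibria*, Stochastic Process. Appl., 129 (2019), pp. 381–418.

[11] S. Talebi, M. A. Simaan and Z. Qu, *All-against-one linear-quadratic differential games*, arXiv:1902.10292, 2019.

[12] F. Wu, X. Li and X. Zhang, *Open-loop and closed-loop solvabilities for zero-sum stochastic linear quadratic differential games of Markovian regime switching system*, arXiv:2409.01973, 2024.

[13] J. Yong, *A leader-follower stochastic linear quadratic differential game*, SIAM J. Control Optim., 41 (2002), pp. 1015–1041.

[14] J. Yong, *Linear-quadratic optimal control problems for mean-field stochastic differential equations*, SIAM J. Control Optim., 51 (2013), pp. 2809–2838.
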